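\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\relint}{relint}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lor}{\mathcal{L}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\face}{\mathrel{\unlhd}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\title{Pairs of cones whose intersections are projectionally exposed}
\author{Claude}
\date{Autonomous unpublished manuscript}

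\begin{document}
\maketitle

\begin{abstract}
A convex cone is projectionally exposed (p-exposed) when each of its faces is the image of the cone under a linear projection. Louren\c{c}o, Roshchina and Saunderson found two p-exposed cones in $\R^5$ whose intersection is not p-exposed, and asked for conditions that rule this out. We determine all pairs of proper cones $\K_1,\K_2\subset\R^n$ such that $\K_1\cap g\K_2$ is p-exposed for every invertible linear map $g$. Apart from an exceptional family in which one cone is a Lorentz cone, they are the pairs of amenable cones in which every face of dimension at least three has a conjugate face of complementary dimension. Every other pair fails for a nonempty open set of maps $g$. We also classify the cones with only p-exposed slices among products of two proper cones of dimension at least four, and among symmetric cones. Finally, we show that the face-preserving inner approximations of those authors can be taken semialgebraic for semialgebraic data, and spectrahedral for spectrahedra at quadratic accuracy, but in general at no higher order.
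\end{abstract}

\section{Introduction}\label{sec:int}

The faces of a closed convex cone can sit inside it more or less regularly, and several notions record how well they behave. Borwein and Wolkowicz \cite{BW81} introduced \emph{projectional exposedness} in their work on facial reduction, and its basic theory was developed in \cite{BLP87,ST90}. \emph{Amenability} was introduced in \cite{L21} to obtain error bounds. These properties belong to the chain
\begin{equation}\label{eq:chain}
\text{p-exposed}\ \Rightarrow\ \text{amenable}\ \Rightarrow\ \text{nice}\ \Rightarrow\ \text{facially exposed}.
\end{equation}
Polyhedral cones and symmetric cones are p-exposed \cite{BLP87,L21}.

Feasible regions in conic optimization are built from intersections and slices, and the last three properties in \eqref{eq:chain} survive these operations. So does the first in dimension at most four, where it coincides with amenability \cite{LRS22}. Louren\c{c}o, Roshchina and Saunderson \cite{LRS25} showed that this ends in dimension five, by designing one pair of p-exposed cones whose intersection is not p-exposed. They asked for conditions under which an intersection of p-exposed cones is p-exposed, and singled out intersections with subspaces \cite[Question~3]{LRS25}. As they point out, the known sufficient condition for slices \cite[Proposition~4.18]{GL23} is very restrictive.

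In this paper we find the necessary and sufficient condition on two proper cones for their intersection to be p-exposed in every relative position. It uses two properties of a face $F$ of a cone $\K\subseteq\R^n$. We call $F$ \emph{sharp} if
\[
\dim F+\dim(\K^*\cap F^\perp)=n,
\]
as is the case for all faces of polyhedral cones. We call $F$ \emph{flexible} if for every linear projection $\pi$ of $\R^n$ onto $\lspan F$ there is $s\in\K^*\cap F^\perp$ such that
\begin{equation}\label{eq:adm}
\dist(\pi x,F)\leq\ip{s}{x}\qquad\forall x\in\K.
\end{equation}
A sharp face of an amenable cone is flexible, but a flexible face need not be sharp.

\begin{theorem}\label{thm:main}
For proper cones $\K_1,\K_2\subset\R^n$ the following are equivalent.
\begin{enumerate}[$(i)$]
\item $\K_1\cap g\K_2$ is p-exposed for every $g\in\GL_n(\R)$.
\item $\K_1\cap g\K_2$ is p-exposed for a dense set of $g\in\GL_n(\R)$.
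\item Both cones are amenable, and at least one of the following holds:
\begin{enumerate}[$(a)$]
\item in both cones, every face of dimension at least three is sharp;
\item one cone is a Lorentz cone, and in the other every face of dimension at least three is flexible.
\end{enumerate}
\end{enumerate}
\end{theorem}

Condition $(a)$ is automatic for $n\leq4$, which explains the threshold found in \cite{LRS22,LRS25}. Case $(b)$ reflects Kakutani's characterization of Euclidean spaces, and it does give new pairs, see Example~\ref{ex:flex}. The theorem shows that the behaviour discovered in \cite{LRS25} is widespread, and that general position does not prevent it.

\begin{corollary}\label{cor:main}
\begin{enumerate}[$(a)$]
\item Suppose that a proper cone $\K\subset\R^n$ has uncountably many faces of dimension at least three. Then for every proper cone $\K'\subset\R^n$ there is a nonempty open set of $g\in\GL_n(\R)$ for which $\K\cap g\K'$ is not p-exposed.
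\item Among the classes of pointed p-exposed cones that are closed under linear isomorphisms and pairwise intersections there is a largest one. It consists of the pointed amenable cones whose faces of dimension at least three are sharp.
\end{enumerate}
\end{corollary}

Part $(a)$ applies to the positive semidefinite cones $\Sym^k_+$ with $k\geq3$, and to $\Lor^3\times\R^{n-3}_+$ with $n\geq5$, where $\Lor^3$ is the three-dimensional Lorentz cone. Thus for $n\geq 5$ \emph{every} proper p-exposed cone in $\R^n$ is one half of a counterexample.

We next turn to slices. Up to a linear subspace factor, the slices of $\K_1\times\K_2$ are the cones $\{x\mid A_1x\in\K_1,\ A_2x\in\K_2\}$ defined by two conic constraints.

\begin{theorem}\label{thm:product}
Let $\K_1$ and $\K_2$ be proper cones, each of dimension at least four. The following are equivalent.
\begin{enumerate}[$(i)$]
\item Every slice of $\K_1\times\K_2$ is p-exposed.
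\item Both cones are amenable, and every five-dimensional slice of $\K_1\times\K_2$ is p-exposed.
\item Either both cones are Lorentz cones, or both are amenable and have only sharp faces.
\end{enumerate}
If the cones are semialgebraic, $(iii)$ says that both are Lorentz cones or both are polyhedral.
\end{theorem}

\begin{theorem}\label{thm:sym}
All slices of a symmetric cone are p-exposed if and only if the cone is isomorphic to one of
\[
\R^m_+,\qquad \Lor\times\R^m_+\ (m\leq3),\qquad \Lor\times\Lor',\qquad \mathcal H\times\R^m_+\ (m\leq1),
\]
where $m\geq0$, $\Lor$ and $\Lor'$ are Lorentz cones, and $\mathcal H$ is an irreducible symmetric cone of rank three.
\end{theorem}

In particular, all slices of $\Sym^k_+$ are p-exposed exactly when $k\leq3$. As a by-product, the answer to \cite[Question~2]{LRS25} is negative.

The example in \cite{LRS25} relies on an approximation theorem. Let $C$ be a compact convex set, let $F$ be a proper face exposed by a hyperplane $H$, and let $\varphi:C\to\R_+$ be continuous with zero set $F$. We call a compact convex set $D$ a \emph{$\varphi$-approximation} if $F\subseteq D\subseteq C$, $\dist(x,D)\leq\varphi(x)$ on $C$, and each proper face of $D$ is a point or lies in $F$. Such sets always exist \cite[Theorem~1.1]{LRS25}, and \cite[Question~1]{LRS25} asks whether they can be kept semialgebraic or spectrahedral.

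\begin{theorem}\label{thm:approx}
Let $C,F,H,\varphi$ be as above, with $\inte C\neq\emptyset$.
\begin{enumerate}[$(a)$]
\item If $C$ and $\varphi$ are semialgebraic, there is a semialgebraic $\varphi$-approximation.
\item If $C$ is a spectrahedron and $\varphi\geq c\dist(\cdot,H)^2$ for some $c>0$, there is a spectrahedral $\varphi$-approximation.
\item If $F$ is not a maximal proper face and $\varphi(x)=o(\dist(x,H)^2)$ as $\dist(x,H)\to0$, there is no spectrahedral $\varphi$-approximation.
\end{enumerate}
\end{theorem}

Section~\ref{sec:prel} collects notation and known facts. In Section~\ref{sec:tools} we develop tools for constructing projections. These include Proposition~\ref{prop:glue}, a sufficient condition for cones in a \emph{fixed} position. In Section~\ref{sec:inter} we identify the obstruction and prove Theorems~\ref{thm:main}, \ref{thm:product} and~\ref{thm:sym}. Theorem~\ref{thm:approx} is proved in Section~\ref{sec:approx}, and Section~\ref{sec:conc} lists what remains open.

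\section{Preliminaries and notation}\label{sec:prel}

All cones are closed and convex, and faces are nonempty. A cone is \emph{proper} if it is pointed and has nonempty interior. We write $F\face\K$ when $F$ is a face of $\K$, and $\K^*$ for the dual cone. Vectors are identified with linear functionals, so $s(x)=\ip sx$. A \emph{slice} of a cone is its intersection with a linear subspace. A \emph{projection} is an idempotent linear map, not necessarily orthogonal.

A \emph{Lorentz cone} is a cone linearly isomorphic to $\Lor^k=\{(t,x)\in\R\times\R^{k-1}\mid t\geq\|x\|\}$ with $k\geq3$. Equivalently, it is one half of $\{x\mid B(x,x)\geq0\}$ for a symmetric bilinear form $B$ of signature $(1,k-1)$.

We use two standard facts about a cone of the form
\begin{equation}\label{eq:C}
\mathcal C=\{x\in\R^n\mid A_ix\in\K_i,\ i=1,\dots,m\},
\end{equation}
where the $A_i$ are linear, see \cite[Sections~16 and~18]{Ro70}. First, if some $x$ satisfies $A_ix\in\relint\K_i$ for all $i$, then
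\begin{equation}\label{eq:dual}
\mathcal C^*=A_1^\top\K_1^*+\dots+A_m^\top\K_m^*.
\end{equation}
Second, let $F\face\mathcal C$ and $e\in\relint F$, and let $F_i\face\K_i$ be the face with $A_ie\in\relint F_i$. Then
\begin{equation}\label{eq:faces}
F=\{x\mid A_ix\in F_i\ \forall i\},\qquad \lspan F=\{x\mid A_ix\in\lspan F_i\ \forall i\}.
\end{equation}
We call the $F_i$ the faces \emph{associated} with $F$.

\subsection{Notions of exposedness}

A face $F\face\K$ is \emph{exposed} if $F=\K\cap s^\perp$ for some $s\in\K^*$, and \emph{nice} if $F^*=\K^*+F^\perp$. It is \emph{amenable} if for some $\kappa>0$ we have $\dist(x,F)\leq\kappa\dist(x,\K)$ on $\lspan F$. It is \emph{p-exposed} if $P(\K)=F$ for some projection $P$. A cone has one of these properties when all its faces do.

For \eqref{eq:chain} see \cite[Propositions~9 and~13]{L21}. Amenability is preserved by linear isomorphisms, products, intersections and slices, and spectrahedral cones are amenable \cite{L21,LRS22}. The next lemma contains familiar facts, compare \cite{ST90,LRS22}.

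\begin{lemma}\label{lem:small}
\begin{enumerate}[$(a)$]
\item In a pointed amenable cone, every face of dimension at most two is p-exposed.
\item Let $\E$ be a Lorentz cone or a pointed cone of dimension at most three, and let $W\subseteq\lspan\E$ be a subspace meeting $\relint\E$. Then some projection $\rho$ of $\lspan\E$ onto $W$ satisfies $\rho(\E)\subseteq\E$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(a)$ The face is generated by linearly independent vectors $e_j$. By niceness, their coordinate functionals extend to elements $y_j$ of the dual cone. Take $Px=\sum_jy_j(x)e_j$.

$(b)$ If $\dim W\leq2$, the same formula works for $\E\cap W$, with the extensions provided by \eqref{eq:dual}. The case $W=\lspan\E$ is trivial. Finally, let $\E$ be a Lorentz cone with form $B$, and let $e\in W\cap\relint\E$. Then $B$ is negative definite on the $B$-orthogonal complement of $W$. For $x\in\E$, the $B$-orthogonal projection $\rho$ therefore satisfies $B(\rho x,\rho x)\geq B(x,x)\geq0$ and $B(\rho x,e)=B(x,e)\geq0$. Hence $\rho x\in\E$.
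\end{proof}

\section{Constructing projections}\label{sec:tools}

\subsection{Sharp and flexible faces}

For $F\face\K$ we put
\[
V_F=\lspan F,\qquad T_F=(\K^*\cap F^\perp)^\perp\supseteq V_F.
\]
The space $T_F$ is the lineality space of the tangent cone $\cl(\K+V_F)$, and is called the convex tangent space in \cite{SC23}. The face is sharp exactly when $T_F=V_F$. In particular, sharpness does not depend on the ambient space.

Let $s\in\relint(\K^*\cap F^\perp)$. For each $a\in T_F^\perp$ we have $Ms\pm a\in\K^*$ when $M$ is large. Applying this to a basis of $T_F^\perp$ gives a constant $c$ with
\begin{equation}\label{eq:T}
\dist(x,T_F)\leq c\,s(x)\qquad\forall x\in\K.
\end{equation}
A projection $\pi$ onto $V_F$ will be called \emph{admissible} if \eqref{eq:adm} holds for some element of $\K^*\cap F^\perp$. That element can always be replaced by a large multiple of $s$. A face is flexible when all projections onto its span are admissible.

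\begin{lemma}\label{lem:adm}
Let $F\face\K$.
\begin{enumerate}[$(a)$]
\item $F$ is p-exposed if and only if some projection onto $V_F$ is admissible.
\item If $F$ is sharp and amenable, then it is flexible, and hence p-exposed.
\item An exposed ray of a pointed cone is flexible.
\end{enumerate}
\end{lemma}
\begin{proof}
$(a)$ Suppose that $P(\K)=F$. Following $P$ by any projection onto $V_F$ gives an admissible projection. Conversely, let $\pi$ satisfy \eqref{eq:adm}. Choose $e\in\relint F$ such that $F$ contains the unit ball of $V_F$ centred at $e$. Then $Px=\pi x+s(x)e$ maps $\K$ into $F$, takes values in $V_F$, and fixes $V_F$.

$(b)$ Let $\pi$ be any projection onto $V_F=T_F$. For $x\in\K$ we have $\dist(\pi x,F)\leq\kappa\|\pi x-x\|$, and by \eqref{eq:T} this is at most a constant times $s(x)$.

$(c)$ Let $F=\R_+e$ be exposed by $s$, and write $\pi x=\lambda(x)e$ with $\lambda(e)=1$. On the compact set of unit vectors of $\K$ with $\lambda\leq0$, the function $s$ has a positive lower bound. At all other unit vectors of $\K$ we have $\pi x\in F$.
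\end{proof}

For faces of codimension one, p-exposedness in part $(b)$ is \cite[Theorem~6.2]{LRS22}. We now show that sharp and flexible faces are scarce.

\begin{lemma}\label{lem:count}
A pointed cone has at most countably many sharp faces, and at most countably many flexible faces of dimension at least two.
\end{lemma}
\begin{proof}
Let $\Pi_S$ denote the nearest point map onto a closed convex set $S$. For each face $F$ in question we find $u_1,\dots,u_k\in\mathbb Q^n$ with $\sum_j\Pi_\K(u_j)\in\relint F$. Such a list determines $F$, so this suffices.

If $F$ is sharp, the set $\relint F-(\K^*\cap F^\perp)$ has nonempty interior and is mapped into $\relint F$ by $\Pi_\K$. One rational point is then enough.

Let $F$ be flexible with $\dim F\geq2$. Put $V=V_F$ and fix $s\in\relint(\K^*\cap F^\perp)$. The quantity $\dist(\pi x,F)$ is convex in $\pi$, so a single multiple of $s$ works in \eqref{eq:adm} for any bounded set of projections. Choose points $x_1,\dots,x_k$ on the relative boundary of $F$ whose sum lies in $\relint F$. Choose $v_j\in V\setminus F$ with $\Pi_F(v_j)=x_j$.

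Let $v\in V$ be near $v_j$, and let $w\in V^\perp$ with $\|w\|<1$. Put $x=\Pi_F(v)$ and $y=x-v$. Then $y\in F^*\cap V$, $\ip yx=0$, and $\|y\|$ is bounded above and away from zero. The projections
\[
\pi u=\Pi_V(u)+\ip wu\,y/\|y\|^2
\]
thus form a bounded set. Hence there is $M$, independent of $v$ and $w$, such that
\[
\ip{y+w}{u}=\ip y{\pi u}\geq-\|y\|\dist(\pi u,F)\geq-Ms(u)\qquad\forall u\in\K.
\]
So $y+w+Ms\in\K^*\cap x^\perp$, which means that $\Pi_\K(v-w-Ms)=x$. The points $v-w-Ms$ fill an open subset of $\R^n$. We may therefore choose a rational $u_j$ with $\Pi_\K(u_j)\in F$ as close to $x_j$ as we like.
\end{proof}

\subsection{Gluing projections}

Projections for separate constraints can be combined as soon as they are compatible on the common tangent space.

\begin{proposition}\label{prop:glue}
Let $\mathcal C$ be as in \eqref{eq:C}, and let $F\face\mathcal C$ have associated faces $F_i$. Put $V=V_F$ and
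\[
T=\{x\mid A_ix\in T_{F_i}\ \forall i\}.
\]
Suppose that there are a projection $\pi$ of $T$ onto $V$, linear maps $Q_i$ with values in $V_{F_i}$, and $s_i\in\K_i^*\cap F_i^\perp$, such that for every $i$
\begin{equation}\label{eq:glue}
A_i\pi=Q_iA_i\ \text{ on }T,\qquad \dist(Q_iu,F_i)\leq s_i(u)\quad\forall u\in\K_i.
\end{equation}
Then $F$ is a p-exposed face of $\mathcal C$.
\end{proposition}
\begin{proof}
We may assume that $s_i\in\relint(\K_i^*\cap F_i^\perp)$. The functional $s=\sum_is_i\circ A_i$ vanishes on $V$. By \eqref{eq:T}, on $\mathcal C$ the distance to $T$ is at most a constant times $s$. Extend $\pi$ to a projection of $\R^n$ onto $V$. Since $A_i\pi-Q_iA_i$ vanishes on $T$, there is $c$ with
\[
\dist(A_i\pi x,F_i)\leq c\,s(x)\qquad\forall x\in\mathcal C,\ \forall i.
\]
Let $e\in\relint F$, so that $A_ie\in\relint F_i$. For large $M$, the map $Px=\pi x+Ms(x)e$ satisfies $A_iPx\in F_i$ for all $x\in\mathcal C$ and all $i$. It is a projection onto $V$, and $P(\mathcal C)=F$ by \eqref{eq:faces}.
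\end{proof}

For example, a face of $\K_1\cap\K_2$ is p-exposed whenever there are projections $P_i$ onto $V_{F_i}$ with $P_i(\K_i)=F_i$ that agree on $T_{F_1}\cap T_{F_2}$. In the following two situations compatibility is automatic.

\begin{corollary}\label{cor:glue}
In Proposition~\ref{prop:glue}, let $m=2$ and let $\K_1,\K_2$ be pointed. Then $F$ is p-exposed in each of these cases:
\begin{enumerate}[$(a)$]
\item $F_1$ and $F_2$ are sharp and amenable;
\item $F_1$ is flexible, while $F_2$ is sharp, amenable, and either a Lorentz cone or of dimension at most three.
\end{enumerate}
\end{corollary}
\begin{proof}
In case $(a)$ we have $T=V$. Take for $\pi$ the identity and for $Q_i$ any projection onto $V_{F_i}$. These are admissible by Lemma~\ref{lem:adm}.

In case $(b)$, Lemma~\ref{lem:adm} gives a projection $P_2$ onto $V_{F_2}$ with $P_2(\K_2)=F_2$. Lemma~\ref{lem:small} gives a projection $\rho$ of $V_{F_2}$ onto $A_2V$ with $\rho(F_2)\subseteq F_2$. Put $Q_2=\rho P_2$. The map $Q_2A_2$ takes values in $A_2V$ and equals $A_2$ on $V$. Lifting it on a complement of $V$ in $T$, we obtain a projection $\pi$ of $T$ onto $V$ with $A_2\pi=Q_2A_2$.

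Since $F_2$ is sharp, every $x\in T$ with $A_1x\in V_{F_1}$ lies in $V$. Therefore
\[
Q_1(v+A_1x)=v+A_1\pi x\qquad(v\in V_{F_1},\ x\in T)
\]
is well defined. It extends to a projection onto $V_{F_1}$, which is admissible because $F_1$ is flexible. So \eqref{eq:glue} holds.
\end{proof}

\section{Intersections and slices of projectionally exposed cones}\label{sec:inter}

\subsection{The key obstruction}

In \cite{LRS25} a projection is ruled out by following three curves tangent to a face. Here too the obstruction lies in tangent directions. We show that, on $T_F$, a projection of an intersection has to respect the \emph{other} cone.

\begin{lemma}\label{lem:rigid}
Let $\K,\E\subseteq\R^n$ be cones with nonempty interior, and let $F\face\K$ be such that $\relint F$ meets $\inte\E$. Put $V=V_F$. Suppose that $P$ is a projection with $P(\K\cap\E)=F\cap\E$. Then $P$ has range $V$, and the following hold.
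\begin{enumerate}[$(a)$]
\item Let $x\in\E\cap\relint F$ and $y\in(V\cap\E)^*$ with $y(x)=0$. Then $y\circ P$ agrees on $T_F$ with some $b\in\E^*\cap x^\perp$.
\item If $\dim V\geq2$ and $(V\cap\E)\setminus\{0\}\subseteq\relint F$, then $P(T_F\cap\E)\subseteq\E$.
\end{enumerate}
\end{lemma}
\begin{proof}
The interiors of $\K$ and $\E$ meet, and $F\cap\E$ spans $V$. This gives the range of $P$.

$(a)$ The functional $y\circ P$ is nonnegative on $\K\cap\E$ and vanishes at $x$. By \eqref{eq:dual} it equals $a+b$ with $a\in\K^*$ and $b\in\E^*$, and both terms vanish at $x$. As $x\in\relint F$, we get $a\in\K^*\cap F^\perp$. So $a$ vanishes on $T_F$.

$(b)$ Since $\dim V\geq2$, the cone $V\cap\E$ is cut out of $V$ by the functionals $y$ that support it at nonzero points. By $(a)$, each such $y\circ P$ is nonnegative on $T_F\cap\E$.
\end{proof}

To use part $(b)$ we need to know which cones can be projected onto all of their slices. We rely on two classical theorems.
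\begin{itemize}
\item (Kakutani \cite{Ka39}; see \cite{Am86} for this form.) A real normed space of finite dimension at least three is Euclidean if each of its linear hyperplanes is the range of a projection of norm one.
\item (Kay \cite{Kay67}.) A Hilbert geometry is Riemannian only if its domain is an ellipsoid. Explicitly, let $\Omega$ be a bounded open convex set. For $e\in\Omega$ and $v\neq0$, define $t_\pm>0$ by $e\pm t_\pm v\in\partial\Omega$. If $v\mapsto1/t_++1/t_-$ is a Euclidean norm for every $e\in\Omega$, then $\Omega$ is an ellipsoid.
\end{itemize}
The next lemma is a conic form of the Blaschke--Kakutani characterization of ellipsoids; compare also \cite{Ma59}.

\begin{lemma}\label{lem:kak}
Let $\E\subset\R^n$ be a proper cone that is not a Lorentz cone, and let $3\leq d<n$. There are subspaces $V\subset U$ of dimensions $d$ and $d+1$, with $V\cap\inte\E\neq\emptyset$, such that no projection of $U$ onto $V$ maps $U\cap\E$ into $\E$.
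\end{lemma}
\begin{proof}
Assume the contrary. For $e\in\inte\E$, the formula
\[
\omega_e(v)=\inf\{\beta-\alpha\mid v-\alpha e\in\E,\ \beta e-v\in\E\}
\]
defines a norm on $\R^n/\R e$. Let $e\in V\subset U$, with the stated dimensions. A projection of $U$ onto $V$ that maps $U\cap\E$ into $\E$ fixes $e$, so it does not increase $\omega_e$. Thus every hyperplane of $U/\R e$ is the range of a projection of norm one, and $U/\R e$ is Euclidean by Kakutani's theorem. Any two vectors lie in some such $U$. Hence $\omega_e$ satisfies the parallelogram law.

Let $\Omega$ be the relative interior of a compact base of $\E$. For $e\in\Omega$ and $v$ parallel to $\Omega$ we have $\omega_e(v)=1/t_++1/t_-$. So $\Omega$ is an ellipsoid and $\E$ is a Lorentz cone, a contradiction.
\end{proof}

We will squeeze cones towards a ray. Let $\E$ be proper and $e\in\inte\E$, and choose $\lambda\in\inte\E^*$ with $\lambda(e)=1$. The invertible maps
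\begin{equation}\label{eq:squeeze}
x\longmapsto\lambda(x)e+\varepsilon\,(x-\lambda(x)e),\qquad\varepsilon>0,
\end{equation}
fix $e$ and preserve every subspace containing $e$. As $\varepsilon\to0$ they shrink the base $\E\cap\{\lambda=1\}$ to the point $e$.

\begin{proposition}\label{prop:needle}
Let $\K,\K'\subset\R^n$ be proper cones. Suppose that $\K$ has a face $F$ of dimension at least three that is not sharp, and that $\K'$ is not a Lorentz cone. Then $\K\cap g\K'$ is not p-exposed for all $g$ in a nonempty open set.
\end{proposition}
\begin{proof}
Put $V=V_F$, fix $e\in\relint F$, and choose a subspace $U$ with $V\subset U\subseteq T_F$ and $\dim U=\dim V+1$. Apply Lemma~\ref{lem:kak} to $\K'$, move the resulting subspaces onto $V$ and $U$ so that an interior point goes to $e$, and then apply \eqref{eq:squeeze}. This gives $g_0$ such that, for $g=g_0$:
\begin{enumerate}[(1)]
\item $e\in\inte g\K'$ and $(V\cap g\K')\setminus\{0\}\subseteq\relint F$;
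\item no projection of $U$ onto $V$ maps $U\cap g\K'$ into $g\K'$.
\end{enumerate}
Whenever (1) and (2) hold, Lemma~\ref{lem:rigid}$(b)$ shows that the face $F\cap g\K'$ of $\K\cap g\K'$ is not p-exposed.

Condition (1) is open in $g$. Suppose that (2) fails along a sequence $g_k\to g_0$, with projections $P_k$. There is $r>0$ such that $e\pm u\in g_k\K'$ for large $k$ and all $u\in U$ with $\|u\|\leq r$. Then $e\pm P_ku\in g_k\K'$ as well. Since $\K'$ is pointed, the $P_k$ are bounded. A limit of a subsequence maps $U\cap\inte g_0\K'$, and hence $U\cap g_0\K'$, into $g_0\K'$. This contradicts (2) for $g_0$.
\end{proof}

A Lorentz cone can be projected onto each of its slices through the interior, so this argument does not apply to it. The projection is however unique, and we can prescribe it.

\begin{proposition}\label{prop:lorentz}
Let $\K\subset\R^n$ be a proper cone with an exposed face $F$ of dimension at least three that is not flexible. Then $\K\cap g\Lor^n$ is not p-exposed for all $g$ in a nonempty open set.
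\end{proposition}
\begin{proof}
Put $V=V_F$ and fix $s\in\relint(\K^*\cap F^\perp)$, so that $F=\K\cap s^\perp$. For a unit vector $z\in F$, let $\mathcal A(z)$ be the set of projections $\pi$ onto $V$ such that, for some $c$,
\[
\dist(\pi x,F)\leq c\,s(x)\quad\text{for all $x\in\K$ near $z$.}
\]
This set is convex. By \eqref{eq:T}, membership in it depends only on the restriction of $\pi$ to $T_F$. By compactness, a projection that lies in every $\mathcal A(z)$ is admissible. So for some $z$ the set $\mathcal A(z)$ is a proper convex subset of the affine space of projections onto $V$. Choose a projection $\pi_0$ onto $V$ outside its closure.

Take a Lorentz cone spanning $V$ that has $z$ in its relative interior and is too narrow to contain $F$. Extend its bilinear form to $\R^n$ so that $\ker\pi_0$ is negative definite and orthogonal to $V$. We obtain a Lorentz cone $\E=g\Lor^n$, with form $B$, such that:
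\begin{enumerate}[(1)]
\item $z\in\inte\E$ and $F\not\subseteq\E$;
\item the $B$-orthogonal projection $\pi_B$ onto $V$ is not in $\cl\mathcal A(z)$.
\end{enumerate}
These conditions are open in $g$. We show that they prevent $F\cap\E$ from being p-exposed.

Suppose that $P(\K\cap\E)=F\cap\E$ for a projection $P$. By (1), $\relint F$ meets both $\inte\E$ and the complement of $\E$. Hence $\Sigma=\partial\E\cap\relint F$ is a nonempty open piece of the boundary of the Lorentz cone $V\cap\E$. As $\dim V\geq3$, the set $\Sigma$ spans $V$.

For $x\in\Sigma$, the cone $\E^*\cap x^\perp$ is generated by $y=B(x,\cdot)$. By Lemma~\ref{lem:rigid}$(a)$, $y\circ P$ is a multiple of $y$ on $T_F$. The multiple is $1$, because $P$ fixes $z$ and $y(z)>0$. Thus
\[
B(x,Pu-u)=0\qquad\forall x\in\Sigma,\ \forall u\in T_F,
\]
and so $P=\pi_B$ on $T_F$. On the other hand, all points of $\K$ near $z$ lie in $\E$, so $P\in\mathcal A(z)$. It follows that $\pi_B\in\mathcal A(z)$, contrary to (2).
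\end{proof}

In a product, even a ray that is not sharp produces the obstruction.

\begin{proposition}\label{prop:product}
Let $\K_1,\K_2$ be proper cones. Suppose that $\K_1$ has an exposed face $F_1$ that is not sharp, and that $\K_2$ has dimension at least four and is not a Lorentz cone. Then some five-dimensional slice of $\K_1\times\K_2$ is not p-exposed.
\end{proposition}
\begin{proof}
The faces $\{0\}$ and $\K_1$ are sharp, so $F_1$ is neither. Choose $e\in\relint F_1$, $z\in T_{F_1}\setminus V_{F_1}$ and $c\in\inte\K_1$. Let $V\subset U$ be given by Lemma~\ref{lem:kak} for $\K_2$ and $d=3$. Let $h$ be a functional on $U$ with kernel $V$, and let $\lambda\in\inte\K_2^*$. On the five-dimensional space $U\times\R$ define
\[
A(u,t)=\lambda(u)e+h(u)z+tc,\qquad \K=A^{-1}(\K_1),\qquad \E=(U\cap\K_2)\times\R.
\]
The injective map $(u,t)\mapsto(A(u,t),u)$ identifies $\K\cap\E$ with a slice of $\K_1\times\K_2$.

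A functional exposing $F_1$ vanishes at $e$ and $z$ and is positive at $c$. Hence $t\geq0$ on $\K$, and $t=0$ forces $A(u,t)\in F_1$. So
\[
F=\{(u,0)\mid u\in V,\ \lambda(u)\geq0\}
\]
is a face of $\K$. Its relative interior meets $\inte\E$ and contains all nonzero points of $V_F\cap\E$. In particular $\K\cap\E$ has dimension five.

By \eqref{eq:dual}, each element of $\K^*\cap F^\perp$ is $a\circ A$ for some $a\in\K_1^*$ with $a(e)=0$. Then $a(z)=0$, and so $U\times\{0\}\subseteq T_F$. If $F\cap\E$ were p-exposed, Lemma~\ref{lem:rigid}$(b)$ would give a projection of $U$ onto $V$ that maps $U\cap\K_2$ into $\K_2$. There is no such projection.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The implication $(i)\Rightarrow(ii)$ is trivial.

Assume $(ii)$. This condition is symmetric in the two cones, because $\K_1\cap g\K_2=g(g^{-1}\K_1\cap\K_2)$. By \eqref{eq:squeeze}, there is a nonempty open set of $g$ with $g^{-1}\K_1\setminus\{0\}\subseteq\inte\K_2$. For these $g$ the intersection is $\K_1$. So $\K_1$ is p-exposed, and likewise $\K_2$. Both are therefore amenable and facially exposed. Suppose that $(a)$ fails, say for $\K_1$. Then $\K_2$ is a Lorentz cone by Proposition~\ref{prop:needle}, and $(b)$ follows from Proposition~\ref{prop:lorentz}.

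Assume $(iii)$. Its conditions are invariant under linear isomorphisms of either cone, so we may take $g$ to be the identity. The intersection is pointed and amenable. Its faces of dimension at most two are p-exposed by Lemma~\ref{lem:small}. For any other face, the associated faces $F_1,F_2$ have dimension at least three. In case $(a)$ we apply Corollary~\ref{cor:glue}$(a)$. In case $(b)$, let $\K_2$ be the Lorentz cone. Then $F_2=\K_2$ and $F_1$ is flexible, so Corollary~\ref{cor:glue}$(b)$ applies. \qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
$(a)$ The cone $\K$ is not a Lorentz cone. By Lemma~\ref{lem:count} it has a face of dimension at least three that is neither sharp nor flexible. So condition $(iii)$ of Theorem~\ref{thm:main} fails, and with it $(ii)$.

$(b)$ The cones described are p-exposed by Lemmas~\ref{lem:small} and~\ref{lem:adm}. Let $F$ be a face of dimension at least three of the intersection of two of them. Then
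\[
T_F\subseteq T_{F_1}\cap T_{F_2}=V_{F_1}\cap V_{F_2}=V_F,
\]
so the class is closed under intersections. Conversely, let $\K$ belong to any class as in the statement. Apply Theorem~\ref{thm:main} in $\lspan\K$ with $\K_1=\K_2=\K$. Either $(a)$ holds, or $\K$ is a Lorentz cone, and then $(a)$ holds too.
\end{proof}

\begin{example}\label{ex:flex}
Consider the five-dimensional spectrahedral cone
\[
\K=\left\{(A,z,t)\in\Sym^2\times\R^2\ \middle|\ \begin{pmatrix}A&zI\\ zI&tI\end{pmatrix}\succeq0\right\}
\]
and its face $F=\K\cap\{t=0\}\cong\Sym^2_+$. Since $(I,z,z^2)\in\K$ for all $z$, the $z$-direction lies in $T_F$, and $F$ is not sharp. Any projection onto $V_F$ has the form $A+zN+tN'$. For $t>0$ we have $A\succeq(z^2/t)I$, so $A+zN+tN'+MtI\succeq0$ on $\K$ for large $M$. Thus $F$ is flexible.

Every boundary point with $t>0$ is a zero of a functional $v^\top Av-2\tau z+\tau^2t$ with $\|v\|=1$. Each of these exposes a two-dimensional face. So $F$ is the only proper face of dimension at least three. By Theorem~\ref{thm:main}, a proper cone $\K'\subset\R^5$ has $\K\cap g\K'$ p-exposed for all $g$ if and only if $\K'$ is a Lorentz cone.
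\end{example}

\subsection{Proof of Theorem~\ref{thm:product}}

Both factors are slices of the product, so $(i)$ implies $(ii)$.

Assume $(ii)$, and suppose that one cone, say $\K_1$, has a face that is not sharp. By Proposition~\ref{prop:product}, $\K_2$ is a Lorentz cone. Its extreme rays are not sharp, so the same proposition shows that $\K_1$ is a Lorentz cone. This proves $(iii)$.

Assume $(iii)$. A slice is a pointed amenable cone of the form \eqref{eq:C}, where $A_1,A_2$ are the coordinate projections restricted to the subspace. Let $F$ be a face of it, with associated faces $F_1,F_2$. If both are sharp, Corollary~\ref{cor:glue}$(a)$ applies. Otherwise both cones are Lorentz cones, and we may assume that $F_1$ is a ray. It is flexible by Lemma~\ref{lem:adm}. If $F_2=\K_2$, Corollary~\ref{cor:glue}$(b)$ applies. If not, then $\dim F\leq2$ and Lemma~\ref{lem:small} applies.

Finally, a proper cone with only sharp faces has countably many extreme rays by Lemma~\ref{lem:count}. If it is semialgebraic, their unit vectors form a countable semialgebraic set, which is finite. So the cone is polyhedral. \qed

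\subsection{Proof of Theorem~\ref{thm:sym}}

We refer to \cite{FK94} for Euclidean Jordan algebras. An irreducible symmetric cone of rank one is a ray, and one of rank two is a Lorentz cone. One of rank $k$ has a slice isomorphic to $\Sym^k_+$.

\paragraph{The listed cones.}
Slices of $\R^m_+$ are polyhedral. For $\Lor\times\R^m_+$ with $m\leq3$, Corollary~\ref{cor:glue} covers every face of every slice. For $\Lor\times\Lor'$, the argument given for Theorem~\ref{thm:product} does not use the bound on the dimensions.

It remains to treat $(\mathcal H\times\R_+)\cap L$, where $\mathcal H$ is the cone of squares of a simple algebra $J$ of rank three and $L\subseteq J\times\R$ is a subspace. Let $F$ be a face, with $F_1,F_2,V,T$ as in Proposition~\ref{prop:glue}. Corollary~\ref{cor:glue} applies unless $F_1$ has rank two. In that case $F_1$ is the Lorentz cone of the Peirce space $J(c,1)$ of a rank two idempotent $c$, and $T_{F_1}=J(c,1)\oplus J(c,\frac12)$.

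For $u\in J(c,\frac12)$, let $P_u$ be the Frobenius transformation with parameter $u$, relative to the idempotent complementary to $c$, followed by the Peirce projection onto $J(c,1)$. By \cite[Lemma~VI.3.1]{FK94}, $P_u$ is a projection with $P_u(\mathcal H)=F_1$ and
\[
P_u(a+b)=a+2c\circ(u\circ b)\qquad\bigl(a\in J(c,1),\ b\in J(c,\tfrac12)\bigr).
\]
Let $W$ be the image of $V$ in $J(c,1)$. Let $\rho$ be a projection of $J(c,1)$ onto $W$ with $\rho(F_1)\subseteq F_1$, as in Lemma~\ref{lem:small}.

If $F_2=\{0\}$ or $(0,1)\in L$, then $V=W\times V_{F_2}$. Proposition~\ref{prop:glue} then applies with $\pi(x,t)=(\rho P_0x,t)$. Otherwise $F_2=\R_+$, and $V$ is the graph of a functional $h$ on $W$. If $h\geq0$ on $F_1\cap W$, the map $(x,t)\mapsto(\rho P_0x,h(\rho P_0x))$ projects the slice onto $F$.

In the remaining case $h\circ\rho$ takes both signs on $F_1$. So it is represented by some $\eta\in J(c,1)$ with eigenvalues $\eta_1>0>\eta_2$. Multiplication by $\eta$ has eigenvalues $\eta_1/2$ and $\eta_2/2$ on $J(c,\frac12)$, and is thus invertible there. The functional $(a+b,t)\mapsto t-h(\rho a)$ on $T$ vanishes on $V=T\cap\{b=0\}$. Hence it equals $2\ip{\eta\circ u}{b}$ for some $u\in J(c,\frac12)$. For this $u$ and all $(x,t)=(a+b,t)\in T$,
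\[
h(\rho P_ux)=h(\rho a)+2\ip{\eta\circ u}{b}=t.
\]
So $\pi(x,t)=(\rho P_ux,t)$ projects $T$ onto $V$. Proposition~\ref{prop:glue} applies with $Q_1=\rho P_u$ and $Q_2$ the identity.

\paragraph{The other cones.}
A symmetric cone outside the list has a slice isomorphic to one of
\[
\Lor^3\times\R^4_+,\qquad \Lor^3\times(\Lor^3\times\R_+),\qquad \Sym^4_+,\qquad \Sym^3_+\times\R^2_+.
\]
Proposition~\ref{prop:product} handles the first two. The last two have slices isomorphic to
\begin{align*}
\mathcal C_4&=\{X\in\Sym^4_+\mid X_{11}-X_{22}=X_{34}\},\\
\mathcal C_3&=\{X\in\Sym^3_+\mid X_{11}-X_{22}\geq0,\ 2X_{22}-X_{11}+X_{13}\geq0\}.
\end{align*}
Both systems are strictly feasible, so \eqref{eq:dual} applies. For $k\in\{3,4\}$ write $X=\left(\begin{smallmatrix}A&b\\ b^\top&\gamma\end{smallmatrix}\right)$ with $A\in\Sym^{k-1}$. Suppose that $P$ projects $\mathcal C_k$ onto its face $F=\mathcal C_k\cap\{\gamma=0\}$. On $\lspan\mathcal C_k$ we then have
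\[
PX=A+N(b)+\gamma N'
\]
for a linear map $N:\R^{k-1}\to\Sym^{k-1}$ and a matrix $N'$. We claim that
\begin{equation}\label{eq:N}
v^\top N(b)v=0\quad\text{whenever }\ip vb=0.
\end{equation}

For all $v$ in some nonempty open set there is $A_0\in F$ with kernel $\R v$ that, if $k=3$, satisfies both inequalities strictly. The functional $X\mapsto v^\top(A+N(b)+\gamma N')v$ is nonnegative on $\mathcal C_k$ and zero at $A_0$. By \eqref{eq:dual} it equals $\ip YX$, plus a multiple of $X_{11}-X_{22}-X_{34}$ if $k=4$. Here $Y\succeq0$ has range in $\lspan\{(v,0),e_k\}$. The upper left block of $Y$ is a multiple of $vv^\top$, so comparing upper left blocks shows that the extra multiple is zero. Hence $v^\top N(b)v$ is a multiple of $\ip vb$. The polynomial $v^\top N(\|v\|^2b-\ip vb v)v$ in $(v,b)$ therefore vanishes on an open set, and \eqref{eq:N} follows.

For $k=4$, the condition $PX\in V_F$ gives $N(b)_{11}-N(b)_{22}=-b_3$. This contradicts \eqref{eq:N} with $b=e_3$ and $v=e_1,e_2$.

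For $k=3$, only the first inequality is active at $A_0=I$, and only the second at $A_0=\diag(2,1)$. We apply \eqref{eq:dual} at these points to the functionals $(PX)_{11}-(PX)_{22}$ and $2(PX)_{22}-(PX)_{11}$, respectively. Now $Y$ is a multiple of $e_3e_3^\top$, and we find
\[
N(b)_{11}=N(b)_{22},\qquad 2N(b)_{22}-N(b)_{11}=b_1.
\]
So $N(e_1)_{22}=1$, which contradicts \eqref{eq:N} with $b=e_1$ and $v=e_2$. \qed

\section{Semialgebraic and spectrahedral inner approximations}\label{sec:approx}

The approximations in \cite{LRS25} are intersections of infinitely many balls and half-spaces. We replace these by a single inequality.

\begin{proof}[Proof of Theorem~\ref{thm:approx}$(a)$ and $(b)$]
Let $s$ be the affine function that equals $\dist(\cdot,H)$ on $C$. Choose $R$ with $R-\|x\|^2\geq1$ on $C$, and put
\[
\psi(x)=\frac{s(x)^2}{R-\|x\|^2}\leq s(x)^2.
\]
The function $(s,r)\mapsto s^2/r$ is convex for $r>0$, and strictly decreasing in $r$ when $s\neq0$. The denominator of $\psi$ is strictly concave. Hence for each integer $k\geq1$ the function $\psi^k$ is convex on $C$, and its midpoint inequality is strict for distinct points whose midpoint has $s>0$.

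Let $f$ be a continuous concave function on $C$ that is positive on $\inte C$ and zero on $\partial C$. For $\varepsilon>0$ put
\[
D=\{x\in C\mid f(x)\geq\varepsilon\psi(x)^k\}.
\]
This set is compact and convex, and contains $F$. Suppose that a proper face of $D$ is neither a point nor a subset of $F$. Then it contains a nontrivial segment whose midpoint $x$ has $s(x)>0$. But then $f(x)>\varepsilon\psi(x)^k>0$, so $x\in\inte D$, which is impossible.

Fix $x_0\in\inte C$, and let $\varepsilon$ be so small that $\gamma=f(x_0)-\varepsilon\psi(x_0)^k\geq f(x_0)/2$. For $x\in C$, concavity gives $(1-t)x+tx_0\in D$ with $t=\varepsilon\psi(x)^k/(\gamma+\varepsilon\psi(x)^k)$. Therefore
\[
\dist(x,D)\leq c_0\,\varepsilon\,s(x)^{2k}\qquad\forall x\in C,
\]
with $c_0$ independent of $\varepsilon$. So if $\varphi\geq c\,s^{2k}$ for some $c>0$, then $D$ is a $\varphi$-approximation for small $\varepsilon$.

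In $(a)$, such $c$ and $k$ exist by the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR98}. Let $f$ be one minus the gauge of $C$ centred at $x_0$. Then $D$ is semialgebraic.

In $(b)$, write $C=\{x\mid A(x)\succeq0\}$ with an affine pencil $A$ that is positive definite on $\inte C$, see \cite{RG95}. Take $k=1$ and let $f(x)$ be the least eigenvalue of $A(x)$. By two Schur complements, $D$ is the set of $x$ for which
\[
\begin{pmatrix}
A(x)&\sqrt\varepsilon\,s(x)I&0\\
\sqrt\varepsilon\,s(x)I&RI&x^\top\otimes I\\
0&x\otimes I&I
\end{pmatrix}\succeq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}$(c)$]
Suppose that $D$ is a spectrahedral $\varphi$-approximation, and fix $a\in F$. For each $x\in C$ we have $\dist(a+t(x-a),D)=o(t^2)$ as $t\downarrow0$. Hence $D$ lies in no hyperplane, and so contains a ball of some radius $r>0$ about a point $x_0$.

Let $G$ be a proper face of $C$ strictly containing $F$, and let $b\in G\setminus F$. Use the coordinates
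\[
(\xi,\eta)\longmapsto a+\xi(b-a)+\eta(x_0-a)
\]
on the plane through $a,b,x_0$. No point $(\xi,0)$ with $\xi>0$ lies in $D$. Otherwise the proper face $G\cap D$ of $D$ would be neither a point nor a subset of $F$.

For small $\xi>0$, the point $p=(\xi,0)$ is at a distance $\delta>0$ from $D$, with $\delta=o(\xi^2)$. By convexity, $(rp+\delta x_0)/(r+\delta)\in D$. Moving to the right from these points, we obtain boundary points $(\xi_j,\eta_j)$ of $D$ with
\begin{equation}\label{eq:flat}
\xi_j>0,\qquad 0<\eta_j\to0,\qquad \eta_j=o(\xi_j^2).
\end{equation}
Also $\xi_j\to0$, since $D$ is compact and misses the positive $\xi$-axis.

Represent $D$ by a pencil that is positive definite on $\inte D$. Let $q(\xi,\eta)$ be its determinant on our plane, divided by the largest possible power of $\eta$. Then $q(\cdot,0)$ is not identically zero, and $q(\xi_j,\eta_j)=0$. For $0<\eta\leq1$ the point $(0,\eta)$ lies in $\inte D$, so all zeros of $q(\cdot,\eta)$ are real.

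Choose a closed disc about $0\in\mathbb C$ that contains no nonzero root of $q(\cdot,0)$. By the argument principle, the sum of the squares of the zeros of $q(\cdot,\eta)$ in this disc is analytic in $\eta$ near $0$. It vanishes at $\eta=0$. Since the zeros are real, $\xi_j^2=O(\eta_j)$, which contradicts \eqref{eq:flat}.
\end{proof}

\section{Conclusions and some open questions}\label{sec:conc}

We have determined the pairs of proper cones whose intersection is p-exposed in every position. The deciding feature is the presence of a face of dimension at least three whose tangent space is larger than its span. Such a face gives a failure with every partner other than a Lorentz cone.

For slices our results are less complete. Theorems~\ref{thm:product} and~\ref{thm:sym} cover products of two cones of dimension at least four, and symmetric cones. They do not classify general indecomposable cones.

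\begin{quote}
\textbf{Question 1.} Which homogeneous cones, and more generally which hyperbolicity cones, have only p-exposed slices?
\end{quote}

For cones in a fixed position, Proposition~\ref{prop:glue} gives a sufficient condition and Lemma~\ref{lem:rigid} gives necessary ones. A gap remains between them.

\begin{quote}
\textbf{Question 2.} Is there a criterion, in terms of the linear algebra of a subspace $L$, that decides whether $\Sym^k_+\cap L$ is p-exposed?
\end{quote}

\end{document}
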